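# Approximating Nonexpansive Mappings by Projections with Prescribed Common Fixed Points in Enlarged Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonexpansive mapping of a real Hilbert space $H$, and let $F$ be a nonempty closed convex set of its fixed points. We prove that, after coordinates are added to $H$, the mapping $T$ is a uniform limit on bounded sets of products of projections onto convex sets that all contain $F$. For separable $H$, it is also a uniform limit on compact sets of $W$-mappings on the enlarged space that are generated by half-space projections and have fixed point set exactly $F$. When $F$ is a single point, we determine two costs of such approximations. If $\dim H\ge3$ and the enlargement is unrestricted, the optimal worst-case error with $n$ projections has order $n^{-1/2}$. If $H=\mathbb R^d$ with $d\ge2$, the least ambient dimension that works for every $T$ is $2d+2$. Both lower bounds allow arbitrary averaging steps.

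## 1. Introduction

In what follows, $H$ is a real Hilbert space and $P_C$ is the metric projection onto a nonempty closed convex set $C$. A mapping $T$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ on its domain, and $F(T)$ is its fixed point set. Given nonexpansive self-mappings $T_1,T_2,\dots$ and weights $0<\mu_i\le\mu<1$, put
$$U_{n,n+1}=I,\qquad U_{n,k}=\mu_kT_kU_{n,k+1}+(1-\mu_k)I,\qquad W_n=U_{n,1}.\tag{1.1}$$
Shimoji and Takahashi [1] showed that, if the $T_i$ have a common fixed point, then $W_n$ converges to a nonexpansive mapping $W$ with $F(W)=\bigcap_iF(T_i)$. It is called the *$W$-mapping* of the family.

Building on Marino and Xu [2], Wangkeeree and Kamraksa [3] used (1.1) in the scheme
$$\begin{aligned}z_n&=\gamma_nx_n+(1-\gamma_n)W_nx_n,\qquad y_n=\beta_nx_n+(1-\beta_n)W_nz_n,\\x_{n+1}&=\alpha_n\gamma f(x_n)+\delta_nx_n+((1-\delta_n)I-\alpha_nA)P_C(y_n-\lambda_nBy_n).\end{aligned}\tag{1.2}$$
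Here $f$ is a contraction, $A$ is strongly positive, and $B$ is inverse-strongly monotone. One of their motivations is the convex feasibility problem. There the basic mappings are projections onto constraint sets, and every constraint set contains the solutions.

This raises a converse question. *Which nonexpansive mappings can be built from projections onto sets that all contain a given solution set?* If these formed a small class, feasibility methods might obey better estimates than the general theory provides. The two settings have been studied separately. For instance, Genel and Lindenstrauss [4] disproved strong convergence of averaged iterations in 1975, while Hundal's example [5] for alternating projections appeared in 2004.

Related representation problems have been treated without prescribed fixed points. Oikhberg [6] studied products of linear orthogonal projections. The closest nonlinear results are due to Goujon [7] and to Murari, Furuya and Schönlieb [8]. They prove that several classes of networks with nonexpansive layers, of unrestricted width and depth, are dense in the nonexpansive mappings between Euclidean spaces. Their layers are not required to fix the fixed points of the target.

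In this paper we keep that requirement. Let $F\subset F(T)$ be nonempty, closed and convex. We prove the following.

1. In an enlarged space, $T$ is a uniform limit on bounded sets of products of projections onto sets containing $F$. For separable $H$ and compact sets, one may use $W$-mappings of half-space projections with $F(W)=F$. For $H=\mathbb R^d$, dimension $2d+2+\dim F$ suffices (Theorems 3.1 and 3.2).
2. If $F$ is a point, $\dim H\ge3$, and any enlargement is allowed, the optimal worst-case error with $n$ projections has order $n^{-1/2}$ (Theorem 3.4).
3. If $F$ is a point and $d\ge2$, the dimension $2d+2$ is optimal (Theorem 3.7).

Both lower bounds are caused by the prescribed fixed point; see Remark 3.8.

We use several earlier ideas. Continuous contraction in twice the dimension is due to Alexander [9]. Following a moving convex set by projections is Moreau's catching-up method [10], and rotation by many projections appears in [11]. The example for Theorem 3.7 extends the simplex with flaps of Belk and Connelly [12] and of Cheng, Tan and Zheng [13].

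The additional device here is a set of small, rapidly rotating coordinates that vanish on $F$. They add an antisymmetric kernel to the projection inequality, in the spirit of Krauss's representation of monotone operators [14].

## 2. Preliminaries

In a Hilbert space $E$, a point $p\in C$ equals $P_Cx$ if and only if
$$\langle p-x,y-p\rangle\ge0\qquad\forall y\in C.\tag{2.1}$$
A complexification $K\oplus iK$ always carries its real inner product. Thus
$$\langle i(u+iv),u'+iv'\rangle=\langle u,v'\rangle-\langle v,u'\rangle.\tag{2.2}$$

**Lemma 2.1** (see [1]). *Let $T_i:E\to E$ be nonexpansive with a common fixed point, and let $0<\mu_i\le\mu<1$. Then $U_kx=\lim_nU_{n,k}x$ exists for all $k$ and $x$. The mapping $W=U_1$ is nonexpansive, and $F(W)=\bigcap_iF(T_i)$.*

**Lemma 2.2.** *Let $z_0,\dots,z_n$ and $g_1,\dots,g_n$ map a set $D$ into $E$, with $\langle g_j(x),z_j(y)-z_j(x)\rangle\ge0$ for all $x,y\in D$. Put $C_j=\overline{\operatorname{conv}}\,z_j(D)$. Then*
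$$\|P_{C_n}\cdots P_{C_1}z_0(x)-z_n(x)\|\le\sum_{j=1}^n\|z_j(x)-z_{j-1}(x)-g_j(x)\|.$$

*Proof.* By (2.1), $P_{C_j}(z_j(x)-g_j(x))=z_j(x)$. Use nonexpansiveness and induction. □

For $r\ge0$ let $C^r=\{y:\operatorname{dist}(y,C)\le r\}$. Let $n_y$ be the unit vector in the direction of $y-P_Cy$, with $n_y=0$ for $y\in C$. Then
$$P_{C^r}y=P_Cy+\min\{r,\operatorname{dist}(y,C)\}\,n_y.\tag{2.3}$$

**Lemma 2.3.** *On a finite set $Y$, the mapping $P_C$ is a limit of products of projections onto half-spaces containing $C$.*

*Proof.* Choose $\sigma\in(0,1)$ with $\langle n_y,n_{y'}\rangle\le\sigma$ whenever $y,y'\in Y$ and $n_y\ne n_{y'}$. Starting from the points $P_{C^r}y'$, project successively onto the half-spaces
$$\{w:\langle n_y,w-P_Cy\rangle\le\sigma r\},\qquad y\in Y\setminus C.$$
By (2.1), these contain $C$, and equal normals give equal half-spaces. The half-space of $y$ also contains $P_Cy'+sn_{y'}$ whenever $n_{y'}\ne n_y$ and $0\le s\le r$. So the sweep ends at the points $P_{C^{\sigma r}}y'$. Begin with $Y\subset C^r$ and repeat. □

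Our lower bounds concern the following classes of self-mappings of $E$:
$$\mathcal S_0=\{I\},\qquad\mathcal S_{n+1}=\operatorname{conv}\big(\mathcal S_n\cup\{P_CS:S\in\mathcal S_n,\ 0\in C\}\big).\tag{2.4}$$
For projections onto sets containing $0$, the class $\mathcal S_n=\mathcal S_n(E)$ contains all products of length $n$ and all mappings $W_n$.

The examples are built as follows. For $\xi=(a,p)\in\mathbb R^d\times\mathbb R^d$, put $x(\xi)=a+p$ and $Q(\xi)=\langle a,p\rangle$. Let $\Xi$ be a finite set containing $o=(0,0)$, with $Q(\xi-\xi')\ge0$ for all $\xi,\xi'\in\Xi$. Then $a+p\mapsto a-p$ is well defined and nonexpansive on $x(\Xi)$. By Kirszbraun's theorem [15], it extends to a nonexpansive mapping $T_\Xi$ of $\mathbb R^d$, which fixes $0$.

Call a pair $\xi,\xi'$ *tight* if $Q(\xi-\xi')=0$, and call a set tight if all its pairs are tight. Let $\mathcal N(\xi)$ consist of the points tight with $\xi$, including $\xi$ itself. Define the convex set
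$$\mathcal Z=\{z:\Xi\to E:\ z(o)=0,\ \|z(\xi)-z(\xi')\|\le\|x(\xi)-x(\xi')\|\ \ \forall\xi,\xi'\}$$
and the *loss*
$$L(z)=\sum_{\{\xi,\xi'\}\text{ tight}}\big(\|x(\xi)-x(\xi')\|^2-\|z(\xi)-z(\xi')\|^2\big).$$
If $\mathbb R^d\subset E$, then $S\circ x\in\mathcal Z$ for every $S\in\mathcal S_n$, and $L(x)=L(T_\Xi\circ x)=0$. If the graph of tight pairs is connected, then $L$ is strongly concave on $\mathcal Z$, with a modulus independent of $E$.

A *relation* is a vector $\lambda\in\mathbb R^\Xi$ with $\sum\lambda_\xi=0$ and $\sum\lambda_\xi\xi=0$.

**Lemma 2.4.** *If a relation $\lambda$ is supported on a tight set, then $\|\sum\lambda_\xi z(\xi)\|^2\le\|\lambda\|_\infty^2L(z)$ for all $z\in\mathcal Z$.*

*Proof.* The left side equals $-\sum_{\{\xi,\xi'\}}\lambda_\xi\lambda_{\xi'}\|z(\xi)-z(\xi')\|^2$. Subtract the same expression for $z=x$, which is zero. □

## 3. Main Results

We translate so that $0\in F$, and we write $H_0$ for the closed linear span of $F$. In an enlarged space, $H$ is identified with the first summand.

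**Theorem 3.1.** *Let $T:H\to H$ be nonexpansive, and let $F\subset F(T)$ be closed and convex with $0\in F$. For every $R>0$ and $n\ge1$, there are closed convex sets $C_1,\dots,C_n\supset F$ in $E=H\oplus H\oplus H_0\oplus\mathbb R^2$ such that*
$$\|P_{C_n}\cdots P_{C_1}x-Tx\|\le MRn^{-1/4}\qquad(x\in H,\ \|x\|\le R),$$
*where $M$ is an absolute constant.*

*Proof.* By scaling, let $R=1$. Put $H_1=H\ominus H_0$, and denote components in $H_0$ and $H_1$ by superscripts. For $x\in H$ set
$$a_x=\tfrac12(x+Tx),\qquad p_x=\tfrac12(x-Tx),\qquad q_x=\langle a_x,p_x\rangle.$$
Let $\chi_x=0$ on $F$ and $\chi_x=1$ elsewhere. Nonexpansiveness means that
$$\delta(x,y):=\langle a_x-a_y,p_x-p_y\r\rangle\ge0.$$

Write $E=(H_1\oplus iH_1)\oplus H_0\oplus(H_0\oplus iH_0)\oplus\mathbb C$, with $x\in H$ identified with $(x^1,x^0,0,0)$. For $0<\varepsilon\le1$ and $0\le\theta\le\pi$, define
$$\begin{aligned}z_\theta(x)=\Big(&\cos\tfrac\theta2\,x^1+i\sin\tfrac\theta2\,(Tx)^1,\quad a_x^0+\cos\theta\,p_x^0,\\&e^{i\theta/(2\varepsilon)}(\sin\theta\,p_x^0+i\varepsilon\chi_xa_x^0),\quad\varepsilon e^{i(1-\cos\theta)/(2\varepsilon^2)}(\chi_x+iq_x)\Big).\end{aligned}\tag{3.1}$$
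Observe that $z_\theta(x)=x$ for $x\in F$. Differentiating in $\theta$ and using (2.2), we obtain
$$\begin{aligned}\langle\dot z_\theta(x),z_\theta(y)\rangle=\tfrac{\sin\theta}2\big[&-\langle a_x^1,p_y^1\rangle-\langle p_x^1,a_y^1\rangle-(2-\chi_y)\langle p_x^0,a_y^0\rangle\\&-\chi_x\langle a_x^0,p_y^0\rangle+\chi_xq_y-\chi_yq_x\big].\end{aligned}$$
For $y=x$ this equals $-q_x\sin\theta$. Hence
$$\langle\dot z_\theta(x),z_\theta(y)-z_\theta(x)\rangle=\tfrac{\sin\theta}2\,\chi_x(2-\chi_y)\,\delta(x,y)\ge0.\tag{3.2}$$

For $\|x\|\le1$ we have $\|\ddot z_\theta(x)\|=O(\varepsilon^{-3})$. Apply Lemma 2.2 with $D=H$ at the times $\theta_j=j\pi/k$, taking $g_j=(\pi/k)\dot z_{\theta_j}$. It gives $k$ sets containing $F$ whose projections carry $z_0(x)$ to within $O(\varepsilon^{-3}/k)$ of $z_\pi(x)$.

Next, $z_0(x)=x+O(\varepsilon)$ and $z_\pi(x)=w_0(x)+O(\varepsilon)$, where
$$w_\theta(x)=\big(e^{i(\pi-\theta)/2}(Tx)^1,\,(Tx)^0,\,0,\,0\big).$$
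This motion fixes $F$, ends at $w_\pi(x)=Tx$, and satisfies $\langle\dot w_\theta(x),w_\theta(y)\rangle=0$. By Lemma 2.2, another $k$ projections follow it with error $O(1/k)$.

Since projections are nonexpansive, the total error is $O(\varepsilon+\varepsilon^{-3}/k)$. Take $k=\lfloor n/2\rfloor$ and $\varepsilon=k^{-1/4}$, adding the set $E$ if $n$ is odd. The case $n=1$ is trivial. □

We now obtain an approximate converse of Lemma 2.1.

**Theorem 3.2.** *Let $T$ and $F$ be as in Theorem 3.1, and let $E\supset H$ be a separable Hilbert space. Assume either that $E=H\oplus H\oplus H_0\oplus\mathbb R^2$, or that $H_0$ has infinite codimension in $E$. Then, on each compact $D\subset H$, the mapping $T$ is a uniform limit of*

*(i) products of projections onto half-spaces of $E$ containing $F$;*

*(ii) $W$-mappings generated by such projections, with $F(W)=F$.*

*In the second case $E=H$ is allowed.*

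*Proof.* All the mappings are nonexpansive, so we may replace $D$ by a finite net.

In the second case, $H'=\overline{\operatorname{span}}(F\cup D\cup TD)$ has infinite codimension in $E$. So the space that Theorem 3.1 requires for $P_{H'}T|_{H'}$ fits inside $E$. In both cases, (i) follows by applying Lemma 2.3 to each factor.

For (ii), let $T_1\cdots T_n$ be a product from (i). By separability, $F$ is a countable intersection of closed half-spaces. Let $T_{n+1},T_{n+2},\dots$ be their projections. For $0<\sigma<1/2$, take $\mu_i=1-\sigma$ if $i\le n$, and $\mu_i=\sigma$ otherwise. Lemma 2.1 gives $F(W)=F$. Since all the mappings fix $0$,
$$\|U_{n+1}x-x\|\le2\sigma\|x\|,\qquad\|U_kx-T_kU_{k+1}x\|\le2\sigma\|x\|\quad(k\le n).$$
Thus $\|Wx-T_1\cdots T_nx\|\le2(n+1)\sigma\|x\|$. Let $\sigma\to0$. □

Some extra room is necessary. If $F$ is a hyperplane of $E$, no such $W$-mapping moves a point across $F$, so the reflection in $F$ cannot be approximated.

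In the remaining theorems of this section, $F=\{0\}$. To reach the optimal rate, we need an exact discrete version of (3.1).

Let $G,G'$ be Hilbert spaces, let $0\in D\subset G$, and let $S:D\to G'$ be nonexpansive with $S0=0$. Put
$$q_S(x,y)=\langle x,y\rangle-\langle Sx,Sy\rangle,\qquad q_S(x)=q_S(x,x),$$
$$\delta_S(x,y)=q_S(x)+q_S(y)-2q_S(x,y)\ge0.$$
We say that a mapping $t$ from $D$ into a complexified Hilbert space $K$ *balances* $S$ if $t(0)=0$ and
$$q_S(x)-q_S(x,y)+\langle it(x),t(y)\rangle\ge0\qquad\forall x,y\in D.\tag{3.3}$$

**Lemma 3.3.** *For each $k\ge1$ there is $\zeta\in\mathbb C$, depending only on $k$, with $|\zeta|^2\le2k^{-1/2}$ and the following property. If $t$ balances $S$, then some product of $k+1$ projections onto sets containing $0$ in $G\oplus G'\oplus K$ maps*
$$(x,0,\zeta t(x))\longmapsto\big(0,\cos^k\tfrac{\pi}{2k}\,Sx,0\big)\qquad\forall x\in D.$$

*Proof.* Put $\theta=\pi/(2k)$ and $y_j(x)=\cos^j\theta\,(\cos(j\theta)\,x,\ \sin(j\theta)\,Sx)$. Then
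$$y_j(x)-y_{j-1}(x)=\cos^{j-1}\theta\,\sin\theta\,(-\sin(j\theta)\,x,\ \cos(j\theta)\,Sx).$$
It follows that
$$\langle y_j(x)-y_{j-1}(x),y_j(x')-y_j(x)\rangle=\kappa_j\big(q_S(x)-q_S(x,x')\big),\tag{3.4}$$
where $\kappa_j=\cos^{2j-1}\theta\,\sin\theta\,\sin(j\theta)\cos(j\theta)\in[0,1/k]$.

Define $\zeta_k=k^{-1/4}$ and $\zeta_{j-1}=\zeta_j(1-i\kappa_j/|\zeta_j|^2)$. Since $|\zeta_{j-1}|^2=|\zeta_j|^2+\kappa_j^2/|\zeta_j|^2$, the number $\zeta=\zeta_0$ satisfies the stated bound. Moreover,
$$\langle(\zeta_j-\zeta_{j-1})t(x),\zeta_j(t(x')-t(x))\rangle=\kappa_j\langle it(x),t(x')\rangle.$$
By (3.3), Lemma 2.2 applies to $z_j=(y_j,\zeta_jt)$ and $g_j=z_j-z_{j-1}$, with zero error. Finish by projecting onto $G'$. □

**Theorem 3.4.** *There are absolute constants $M,M'>0$ such that the following hold for all $n\ge1$.*

*(i) For every nonexpansive $T:H\to H$ with $T0=0$, there are a Hilbert space $E\supset H$ and closed convex sets $C_1,\dots,C_n\ni0$ in $E$ with*
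$$\sup_{x\in H,\,\|x\|\le1}\|P_{C_n}\cdots P_{C_1}x-Tx\|\le Mn^{-1/2}.$$

*(ii) If $\dim H\ge3$, there is one such $T$, independent of $n$, for which*
$$\sup_{x\in H,\,\|x\|\le1}\|Sx-Tx\|\ge M'n^{-1/2}$$
*for every Hilbert space $E\supset H$ and every $S\in\mathcal S_n(E)$.*

*Proof.* (i) We first construct a regular balancing mapping on the unit ball $D$. In $L^2((0,\infty),ds/s;\mathbb R\oplus H\oplus H)$, let
$$\begin{aligned}U(x)(s)&=\|x\|^2e^{-s\|x\|^2}\big(s^{1/2},\,-s^{7/8}x,\,s^{7/8}Tx\big),\\V(x)(s)&=e^{-s\|x\|^2}\big(s^{1/2}q_T(x),\,s^{1/8}x,\,s^{1/8}Tx\big).\end{aligned}$$
Put $t=U+iV$, with values in the complexification $K$ of this space. For $(x,y)\ne(0,0)$,
$$\langle U(x),V(y)\rangle=\frac{\|x\|^2\,(q_T(y)-q_T(x,y))}{\|x\|^2+\|y\|^2}.$$
So the left side of (3.3) is $\|x\|^2\delta_T(x,y)/(\|x\|^2+\|y\|^2)$, and $t$ balances $T$.

Let $y$ move with unit speed along a segment in $D$, and write $u=\|y\|^2$. We have $0\le q_T(y)\le u$, and the derivative of $q_T(y)$ is at most $4\sqrt u$ in modulus. For fixed $s$, the derivative of $t(y)(s)$ is therefore bounded almost everywhere by a constant times
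$$(1+su)e^{-su}\big((su)^{1/2}+u^{1/8}(su)^{7/8}+u^{-1/8}(su)^{1/8}\big).$$
The $L^2(ds/s)$ norm of this bound is $O(\|y\|^{-1/4})$.

Put $h(y)=\|y\|^{-1/2}y$, with $h(0)=0$. Away from $0$ we have $\langle h'(y)v,v\rangle\ge\frac12\|y\|^{-1/2}\|v\|^2$. Integration along the segment and the Cauchy–Schwarz inequality give
$$\|t(y)-t(y')\|^2\le M_1\langle h(y)-h(y'),y-y'\rangle\qquad(y,y'\in D),\tag{3.5}$$
with $M_1$ absolute.

Next we create the coordinates $\zeta t$ by projections. Let $\eta=k^{-1/2}$. For $x\in D$, let $\hat x$ be the point of the segment $[0,x]$ with $\hat x+M_1\eta h(\hat x)=x$. Then $\|x-\hat x\|\le M_1\eta$. Since $|\zeta|^2\le2\eta$, inequality (3.5) shows that
$$Sx=(\hat x,\zeta t(\hat x))$$
is nonexpansive from $D$ into $\tilde H\oplus K$, where $\tilde H$ is a second copy of $H$. Also $0\le q_S(x)\le2M_1\eta$.

Define $t_0(0)=0$, and $t_0(x)=\sqrt\eta+iq_S(x)/(2\sqrt\eta)$ for $x\ne0$. For $S$ and $t_0$, the left side of (3.3) is $\delta_S(x,y)/2$ if $x,y\ne0$, and is $q_S(x)$ otherwise. So $t_0$ balances $S$, and $|\zeta t_0(x)|=O(\eta)$.

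Work in $E=H\oplus\tilde H\oplus K\oplus\mathbb C$. By Lemma 3.3 and nonexpansiveness, $k+1$ projections carry $x$ to $Sx+O(\eta)$. Apply the lemma again, now to $t$ and to $T$ regarded as a mapping from the ball of $\tilde H$ into $H$. Another $k+1$ projections carry $Sx$ to
$$\cos^k\tfrac\pi{2k}\,T\hat x=Tx+O(\eta).$$
Choose $k=\lfloor n/2\rfloor-1$. For $n\le3$ the assertion is trivial.

(ii) Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$. Put
$$\begin{aligned}r&=(e_3,0),&s&=(e_1,0),&g&=(e_1+e_2-e_3,\ e_1),\\r'&=(0,-e_3),&s'&=(e_2,0),&g'&=(e_1+e_2,\ e_2+e_3).\end{aligned}$$
Let $\Xi$ consist of the two families $\alpha r+h$ and $\beta r'+h'$, where $\alpha,\beta\in\{0,1\}$, $h\in\{o,s,g\}$ and $h'\in\{o,s',g'\}$.

Within the first family, $Q(\xi-\xi')$ is $1$ if the two values of $h$ are $o$ and $g$, and is $0$ otherwise. The second family behaves in the same way. Let $\sigma$ and $\sigma'$ be the indicators of $h=g$ and $h'=g'$. Between the families,
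$$Q(\alpha r+h-\beta r'-h')=\sigma+\sigma'-\sigma\sigma'-\alpha\sigma'-\beta\sigma+\alpha\beta\ge0.$$
Thus $T_\Xi$ is defined, the tight graph is connected, and the pairs $\{g',r\}$ and $\{g,r'\}$ are tight.

Lemma 2.4 applies to the parallelograms $\{o,r,s,s+r\}$ and $\{s,s+r,g,g+r\}$. It gives
$$\|z(g)+z(r)-z(g+r)\|\le2\sqrt{L(z)}\qquad(z\in\mathcal Z),\tag{3.6}$$
and likewise with primes.

We show that $J(z)=\langle z(g),z(g')\rangle$ can decrease only slowly. Let $z^+=P_C\circ z$ with $0\in C$, and put
$$v=z^+-z,\qquad\Delta=L(z^+)-L(z),\qquad\varphi(\xi,\xi')=\langle v(\xi),z^+(\xi')-z^+(\xi)\rangle\ge0.$$
The squared distance of a pair decreases by exactly
$$\|v(\xi)-v(\xi')\|^2+2\varphi(\xi,\xi')+2\varphi(\xi',\xi).$$
Since $v(o)=0$ and the tight graph is connected, $\|v(\xi)\|=O(\sqrt\Delta)$ for all $\xi$. Also $\varphi(g',r)\le\Delta$. By (3.6),
$$\langle v(g'),z^+(g)\rangle\ge\varphi(g',g+r)-\varphi(g',r)-2\|v(g')\|\sqrt{L(z^+)}.$$
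A symmetric estimate holds for $\langle v(g),z^+(g')\rangle$. The difference $J(z^+)-J(z)$ is the sum of these two inner products minus $\langle v(g),v(g')\rangle$. Using $\Delta\le L(z^+)$, we get
$$J(z^+)-J(z)\ge-M_2\sqrt{\Delta L(z^+)}\ge-M_2\Big(\sqrt n\,\Delta+\frac{L(z^+)}{\sqrt n}\Big).\tag{3.7}$$

Enlarge the absolute constant $M_2$ so that $J+M_2L$ is concave. Induction on $k$ gives
$$J(z)+M_2\Big(\sqrt n+\frac k{\sqrt n}\Big)L(z)\ge J(x)\qquad(z=S\circ x,\ S\in\mathcal S_k).$$
Indeed, (3.7) handles projections, and concavity handles convex combinations.

Now $J(T_\Xi\circ x)=J(x)-2$ and $L(T_\Xi\circ x)=0$. If $S\in\mathcal S_n$ is within $\varepsilon$ of $T_\Xi$ on $x(\Xi)$, it follows that $2\le O(\sqrt n\,\varepsilon)$. Rescale $x(\Xi)$ into the unit ball and take $T=T_\Xi P_{\mathbb R^3}$. □

We turn to the dimension. Let $d\ge2$. Choose $u_0,\dots,u_d\in\mathbb R^d$ with $\|u_i\|^2=d$ and $\langle u_i,u_j\rangle=-1$ for $i\ne j$, so that $\sum u_i=0$. From now on, $\Xi$ consists of
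$$o,\qquad v_j=(u_j,0),\qquad b_{ij}=(u_j,-u_i),\qquad c_{ij}=(\rho u_j,-u_i)\qquad(i\ne j),$$
where $\rho>1$. These points lie on the graph of the subdifferential of
$$a\mapsto\max\{0,\ \max_i(-\langle u_i,a\rangle-1)\}.$$
Hence $Q(\xi-\xi')\ge0$ on $\Xi$.

The $b_{ij}$ span $\mathbb R^{2d}$ and have barycenter zero. We may therefore fix $\rho$ so large that every $v_j$ is interior to $\operatorname{conv}\Xi$.

The following sets are tight:

- the *base* $\{o,v_0,\dots,v_d\}$;
- for each $i$, the *flap* $\{v_j,b_{ij}:j\ne i\}$ and the *cell* $\{b_{ij},c_{ij}:j\ne i\}$;
- for each $j$, the *corner* $\{v_j,b_{ij}:i\ne j\}$ and the *strip* $\{b_{ij},c_{ij}:i\ne j\}$.

In particular, the tight graph is connected. Put $b=b_{01}$ and $\kappa(z)=\frac12\|z(b)\|^2-d$. Then $\kappa(x)=1$ and $\kappa(T_\Xi\circ x)=-1$.

**Lemma 3.5.** *(i) Let a scalar or vector function $z$ on $\Xi$ vanish at $o$ and be affine on each listed set. Then there are a linear mapping $U$ and constants $D_i,e$ with*
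$$z(v_j)=Uu_j,\qquad z(b_{ij})=Uu_j+D_i,\qquad z(c_{ij})=\rho Uu_j+D_i+e.$$

*(ii) If $z\in\mathcal Z$ and $L(z)=0$, then $z(a,p)=Ua+Vp$ for linear isometries $U,V$ with $U^*V=\kappa(z)I$.*

*Proof.* (i) The base gives $U$, and the flaps give the $D_i$. The remainder $z(c_{ij})-\rho Uu_j-D_i$ is independent of $j$ by the cells, and independent of $i$ by the strips. Since $d\ge2$, it is constant.

(ii) On tight sets $z$ preserves distances, so (i) applies and $U$ is an isometry. Summing $\|(\rho-1)Uu_j+e\|^2=(\rho-1)^2d$ over $j$ gives $e=0$.

The corners give $\langle D_i,D_k\rangle=\langle u_i,u_k\rangle$. So $D_i=-Vu_i$ for a linear isometry $V$. The flaps give $U^*Vu_i\perp u_j-u_k$ for $j,k\ne i$. Thus every $u_i$ is an eigenvector of $U^*V$, and $\sum u_i=0$ forces the eigenvalues to coincide. Computing $\|z(b)\|^2$ identifies their common value. □

Let $\mathcal A\subset\mathbb R^\Xi$ be the space of affine functions. Its orthogonal complement $\mathcal A^\perp$ is the space of relations. Let $\Pi$ be the orthogonal projection onto $\mathcal A^\perp$, and let $\mathbb S$ be the unit sphere of $\mathcal A^\perp$. A *test function* is a positively $2$-homogeneous function on $\mathcal A^\perp$ that is smooth away from $0$. Its gradient is Lipschitz.

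Let $\mathcal M$ be the compact set of quadruples $(\tau,\xi,\mu,\varphi)$, with $\tau\in\mathbb S$, $\xi\in\Xi\setminus\{o\}$, $\mu\in\mathbb R$ and $\varphi\in\mathbb R^\Xi$, such that
$$\varphi\ge0,\qquad\|\varphi\|_1=1,\qquad\varphi|_{\mathcal N(\xi)}=0,\qquad\Pi\varphi=\mu\tau.$$
These will describe limiting motions of a single point that cause no loss. The function $\tau$ will be the shape of the one spare coordinate.

**Lemma 3.6.** *For every $\gamma>0$ there is a test function $\Psi$ such that*
$$\mu\,\nabla\Psi(\tau)(\xi)>\mathbf 1_{\{\xi=b\}}-\gamma\qquad\text{on }\mathcal M.\tag{3.8}$$

*Proof.* Suppose not. The left sides of (3.8) form a linear subspace of $C(\mathcal M)$. Separating it from the open convex set of functions exceeding the right side gives a probability measure $\omega$ on $\mathcal M$. This measure annihilates the subspace and satisfies $\omega(\xi=b)\ge\gamma$.

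Let $\omega_0$ be its $\tau$-marginal. For $\xi'\in\Xi$, let $m(\xi')=m_\tau(\xi')$ be the conditional expectation of $\mu\mathbf 1_{\{\xi=\xi'\}}$ given $\tau$. Then $m(o)=0$ and
$$\int\langle\nabla\Psi(\tau),m\rangle\,d\omega_0=0\tag{3.9}$$
for all test functions. By approximation on $\mathbb S$, this extends to $2$-homogeneous $C^1$ functions. Statements about $m$ below hold almost everywhere.

First we record three facts.

(a) *If a relation $\lambda$ is nonnegative outside $\mathcal N(\xi)$, then $m(\xi)\langle\lambda,\tau\rangle\ge0$.* Indeed, $\mu\langle\lambda,\tau\rangle=\langle\lambda,\varphi\rangle$. Applying this to $\pm\lambda$ shows that $m$ vanishes on every tight set on which $\tau$ is not affine.

(b) *For fixed $\tau$, all quadruples with $\xi$ among the $v_j$ and $b_{ij}$ have nonzero $\mu$ of the same sign.* Any two such points are tight with a common $v_l$, since $d\ge2$. If $\mu=0$, consider $\varphi$. If $\mu>0>\mu'$, consider $\varphi/\mu+\varphi'/|\mu'|$. Either would be a nonzero nonnegative affine function vanishing at the interior point $v_l$, which is impossible.

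(c) *If $\lambda$ is a relation and $\langle\lambda,\tau\rangle\langle\lambda,m\rangle=0$, then $\langle\lambda,m\rangle=0$.* For smooth $\chi$ on $\mathbb S$, use the test function that equals $\varepsilon\chi(\tau)\tanh(\langle\lambda,\tau\rangle/\varepsilon)$ on $\mathbb S$. Its gradient there is
$$\chi(\tau)\operatorname{sech}^2(\langle\lambda,\tau\rangle/\varepsilon)\,\lambda+O(\varepsilon).$$
So (3.9) yields $\int\chi\langle\lambda,m\rangle\,d\omega_0=0$ for every $\chi$.

By (a) and (c), $m$ is affine on each listed set. Hence $\sum_jm(v_j)=(d+1)m(o)=0$, and (b) gives $m(v_j)=0$. By Lemma 3.5(i),
$$m(b_{ij})=m_i,\qquad m(c_{ij})=m_i+e.$$
It suffices to prove that the mean $\bar m$ of the $m_i$ vanishes. Indeed, (b) then gives $m(b)=0$, and next $\omega(\xi=b)=0$, a contradiction.

Next we localize. Let $\lambda$ be a relation supported on a listed set. On $\mathbb S$, multiply $\Psi$ by $\exp(-\langle\lambda,\tau\rangle^2/\varepsilon^2)$. Since $\langle\lambda,m\rangle=0$, differentiating this factor adds to the integrand of (3.9) the term
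$$2\Psi(\tau)\langle\tau,m\rangle\,\varepsilon^{-2}\langle\lambda,\tau\rangle^2\exp(-\langle\lambda,\tau\rangle^2/\varepsilon^2).$$
This is bounded and tends pointwise to zero as $\varepsilon\to0$. Thus (3.9) survives restriction to $\{\langle\lambda,\tau\rangle=0\}$ and to its complement.

After finitely many such splittings, we may work on a piece where each listed set is either always *flat*, meaning that $\tau$ is affine on it, or never flat. Facts (a)–(c) remain valid on each piece.

*Case 1: some cell or strip is not flat.* By (a), $e=0$. Let $f_1$ be the indicator of the set of all $b_{ij}$ and $c_{ij}$, and put $f=\Pi f_1\ne0$. The function $m-\bar mf_1$ is linear in $p$, so $\Pi m=\bar mf$.

Let $\chi$ be smooth on $\mathbb S$ and vanish near $\pm f/\|f\|$. Let $G$ be its $1$-homogeneous extension. For $t'\perp f$, define
$$\Psi(t'+sf)=\int_0^sG(t'+rf)\,dr.$$
This function is $2$-homogeneous and smooth off the line $\mathbb Rf$. Near a nonzero point of that line, it is a $2$-homogeneous function of $t'$ alone. So it is $C^1$, and (3.9) gives $\int\chi\bar m\,d\omega_0=0$.

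At $\pm f/\|f\|$ all cells and strips are flat, so these two points carry no mass. Hence $\bar m=0$.

*Case 2: all cells and strips are flat.* For a choice of indices $l(k)\ne k$, define the relation $\lambda_l$ by
$$\langle\lambda_l,h\rangle=\sum_{k=0}^d\big(h(b_{k,l(k)})-h(v_{l(k)})\big).$$
For each $i$ there is a choice $l$ that omits the value $i$. For such a choice, (a) gives
$$m_i\langle\lambda_l,\tau\rangle\ge0.\tag{3.10}$$

We claim that one choice works for all $i$. This is clear if at most one flap is flat, because $m_i=0$ on the other flaps.

Suppose that two flaps are flat. The strips give $\tau(c_{ij})-\tau(b_{ij})=(\rho-1)\eta_j$ for some numbers $\eta_j$. The cells then give $\tau(b_{ij})-\tau(b_{ik})=\eta_j-\eta_k$. So $\tau(b_{ij})-\tau(v_j)$ is independent of $j\ne i$ exactly when $\eta_j-\tau(v_j)$ is. This holds for two values of $i$, and $d\ge2$, so $\eta_j-\tau(v_j)$ is constant over all $j$. Therefore $\langle\lambda_l,\tau\rangle$ does not depend on $l$, and the claim follows.

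For this choice, $\langle\lambda_l,m\rangle=(d+1)\bar m$. Taking $\Psi(t)=\langle\lambda_l,t\rangle^2$ in (3.9) and using (3.10), we get $\langle\lambda_l,\tau\rangle\langle\lambda_l,m\rangle=0$. By (c), $\bar m=0$. □

**Theorem 3.7.** *Let $d\ge2$ and $N\ge d$. The following are equivalent.*

*(i) Every nonexpansive $T:\mathbb R^d\to\mathbb R^d$ with $T0=0$ is, on each compact set, a uniform limit of $W$-mappings generated by projections onto half-spaces of $\mathbb R^N$ containing $0$.*

*(ii) Every such $T$ is, on each finite set, a limit of members of $\bigcup_n\mathcal S_n(\mathbb R^N)$.*

*(iii) $N\ge2d+2$.*

*Proof.* Theorem 3.2 gives (iii)⇒(i), and Lemma 2.1 gives (i)⇒(ii). It remains to show that (ii) fails for $T_\Xi$ when $N=2d+1$, since smaller spaces embed in this one.

Write $z\in\mathcal Z$ uniquely as $z(\xi)=z_*+\Gamma\xi+w(\xi)$, where $\Gamma:\mathbb R^{2d}\to\mathbb R^{2d+1}$ is linear and $w=\Pi z$ coordinatewise. Choose a smooth mapping $\nu(\Gamma)$ that equals the oriented unit normal of $\operatorname{ran}\Gamma$ whenever the least singular value of $\Gamma$ is at least $1/2$. Put
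$$t(z)=\langle\nu(\Gamma),w(\cdot)\rangle\in\mathcal A^\perp,\qquad\Lambda(z)=\tfrac12\sum_{\{\xi,\xi'\}}\|z(\xi)-z(\xi')\|^2.$$
Take $\gamma=1/(8\Lambda(x))$, and let $\Psi$ be given by Lemma 3.6.

By Lemma 3.5(ii) and compactness of $\mathcal Z$, we have $w\to0$ as $L(z)\to0$. If also $|\kappa(z)|\le1/2$, the least singular value of $\Gamma$ eventually exceeds $1/2$.

A *push* at $z$ moves one point $\xi\ne o$ with a velocity $v$ such that
$$\varphi:=\langle v,z(\cdot)-z(\xi)\rangle\ge0.$$
Let $\partial$ denote the derivative along a push. Then
$$\partial\Lambda=-\|\varphi\|_1,\qquad\partial L=2\sum_{\xi'\in\mathcal N(\xi)}\varphi(\xi')\ge0,\qquad\partial\kappa\ge-\mathbf 1_{\{\xi=b\}}\|\varphi\|_1.\tag{3.11}$$

We claim that there are $\eta,M_3>0$ such that
$$\partial(\Psi\circ t)\ge(\mathbf 1_{\{\xi=b\}}-\gamma)\|\varphi\|_1-M_3\,\partial L\tag{3.12}$$
whenever $L(z)\le\eta$ and $|\kappa(z)|\le1/2$.

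To see this, write $v=g+h\nu$ with $g\in\operatorname{ran}\Gamma$. The component of $\varphi$ in $\mathcal A$ is $\langle g,\Gamma\,\cdot\rangle$ plus a constant, and $\Pi\varphi=\langle g,w\rangle+ht$. If $\varphi=0$, then $g=0$ and $ht=0$. So $v=0$ or $t=0$, and both sides of (3.12) vanish.

Otherwise, normalize so that $\|\varphi\|_1=1$. Then $g$, $ht$ and $\|t\|\|v\|$ are uniformly bounded. Write $t=\|t\|\tau$ with $\tau\in\mathbb S$, and put $\mu=h\|t\|$. Since $\partial t=h\Pi\mathbf 1_\xi+O(\|v\|\|w\|)$, we obtain
$$\Pi\varphi=\mu\tau+O(\|w\|),\qquad\partial(\Psi\circ t)=\mu\nabla\Psi(\tau)(\xi)+O(\|w\|).$$
In particular, $\partial(\Psi\circ t)$ is bounded. If (3.12) failed along a sequence with $\eta\to0$ and $M_3\to\infty$, then $\partial L\to0$. A limit point of $(\tau,\xi,\mu,\varphi)$ would lie in $\mathcal M$ and violate (3.8). This proves the claim.

Now put $J=\kappa+\Psi\circ t-\gamma\Lambda$. Decrease $\eta$ so that $|J-\kappa|\le1/4$ when $L\le\eta$. By (3.11) and (3.12),
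$$\partial J\ge-M_3\,\partial L\qquad\text{if }L\le\eta\text{ and }|J|\le1/4.\tag{3.13}$$
Let $\vartheta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1/4]$ and to $1$ on $[1/4,\infty)$. Define
$$\Phi=\vartheta\circ J+M_4L.$$
The gradient of $\vartheta\circ J$ is Lipschitz on $\mathcal Z$, and $L$ is strongly concave. So we may choose $M_4\ge\max\{1/\eta,\ M_3\|\vartheta'\|_\infty\}$ such that $\Phi$ is concave. By (3.13), every push satisfies $\partial\Phi\ge0$ wherever $\Phi<1$.

Let $0\in C$. As $r$ decreases to zero, (2.3) shows that $P_{C^r}\circ z$ is a piecewise affine path in $\mathcal Z$ from $z$ to $P_C\circ z$. By (2.1), its velocity is a sum of pushes. Hence the closed convex set $\{\Phi\ge1\}$ is invariant under $P_C$.

Since $\Phi(x)=1$, this set contains $S\circ x$ for every $S\in\bigcup_n\mathcal S_n$. But $\Phi(T_\Xi\circ x)=0$. Therefore $T_\Xi$ cannot be approximated on $x(\Xi)$. □

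**Remark 3.8.** Both lower bounds fail if the sets need not contain $0$. In the proof of Lemma 3.3 with $S=T$, replace $\zeta_jt(x)$ by the real coordinate
$$\varepsilon q_T(x)+\varepsilon^{-1}(\kappa_1+\dots+\kappa_j).$$
This changes the right side of (3.4) to $\kappa_j(q_T(x')-q_T(x,x'))$. With the first term halved, the right side becomes $\kappa_j\delta_T(x,x')/2\ge0$, and Lemma 2.2 applies. Use this halved version with $\varepsilon=1/k$, project onto the second copy of $H$, and rotate it back as in Theorem 3.1. The error on the unit ball is $O(1/n)$, in $H\oplus H\oplus\mathbb R$.

**Remark 3.9.** We have not determined the optimal dimension or rate when $F$ has more than one point. Nor do we claim that the rate $n^{-1/2}$ is attained in dimension $2d+2$, where our bound is $O(n^{-1/4})$.

## 4. Applications

We first return to (1.2). Let $H$ be separable, and let $T_i$, $f$ and $B$ be defined on all of $H$. Assume that
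$$\Omega=\bigcap_iF(T_i)\cap\mathrm{VI}(B,C)\ne\emptyset,$$
where $\mathrm{VI}(B,C)=\{u\in C:\langle Bu,v-u\rangle\ge0\ \ \forall v\in C\}$.

Extend the data to $H\oplus\ell^2$ as $fP_H$, $BP_H$ and $A\oplus\bar\gamma I$, where $\bar\gamma$ is the positivity constant of $A$. Keep $C$, the initial point and all parameters. The constants of $f$, $B$ and $A$ do not change.

**Theorem 4.1.** *For every $k\ge1$ and $\varepsilon>0$, there are $W$-mappings $\tilde T_i$ on $H\oplus\ell^2$, generated by half-space projections, such that $F(\tilde T_i)=F(T_i)$ and the corresponding iterates of (1.2) satisfy*
$$\|\tilde x_n-x_n\|\le\varepsilon\qquad(n\le k).$$
*The set $\Omega$ is unchanged, as are the points $q\in\Omega$ with $\langle(A-\gamma f)q,p-q\rangle\ge0$ for all $p\in\Omega$.*

*Proof.* The first $k$ steps evaluate the $T_i$ at finitely many points. Approximate each $T_i$ at those points by Theorem 3.2, with $F=F(T_i)$. All operations in (1.2) are Lipschitz, so the resulting errors tend to zero with the approximation errors. The last assertion holds because the fixed point sets are unchanged, and so are the values of $f$, $A$ and $B$ on $H$. □

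Consider a bound on $\|x_k-q\|$ that depends on the $T_i$ only through their fixed point sets. By Theorem 4.1, it holds for all nonexpansive $T_i$ as soon as it holds on $H\oplus\ell^2$ for $W$-mappings built from consistent systems of linear inequalities.

Our second application concerns residual layers
$$x\mapsto x-\sigma\max\{\langle u,x\rangle-\beta,\,0\}\,u,\qquad\|u\|=1,\quad0<\sigma\le1.\tag{4.1}$$

**Theorem 4.2.** *Let $T:\mathbb R^d\to\mathbb R^d$ be nonexpansive, and let $F\subset F(T)$ be nonempty, closed and convex. On each compact set, $T$ is a uniform limit of compositions of layers (4.1) on $\mathbb R^{2d+2+\dim F}$, each of which fixes $F$ pointwise. If $F$ is a point and $d\ge2$, no smaller width works for all such $T$.*

*Proof.* For $\sigma=1$, the layer is a half-space projection, so Theorem 3.2(i) gives the first assertion. Every layer (4.1) that fixes $0$ belongs to $\mathcal S_1$, and a composition of $n$ such layers belongs to $\mathcal S_n$. Theorem 3.7 gives the second assertion. □
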